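\documentclass[11pt]{article}

\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmax}{h_{\max}}
\DeclareMathOperator{\supp}{supp}

\title{Two-Round Perfectly Secure Message Transmission\\ with $\widetilde O(n^{3/2})$ Bits of Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

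\begin{abstract}
Perfectly Secure Message Transmission (PSMT) asks a sender Alice to deliver a secret to a receiver Bob, with no error and no leakage, over $n$ parallel channels of which $t$ are read and rewritten by an unbounded adversary Eve.

We study the extremal case of two rounds and $n=2t+1$. Spini and Z\'emor transmitted a one-bit secret with $O(n^2\log n)$ bits of communication and asked whether this is optimal. We give a protocol that uses $O(n^{3/2}\log^5 n)$ bits and stays private even if Eve reads the whole second round. Its local computation is not polynomial-time. The protocol relies on authentication codes that can be forged. It is nevertheless perfectly secure, because Alice draws her reply from a signed mixture of strategies in which the forgeries cancel exactly.

We also prove two lower bounds. If the first-round messages on any $t+1$ channels are independent, as in the protocol of Spini and Z\'emor, then $\Omega(n^2)$ bits are necessary. Without any such assumption, the transmission rate is at least $2n$, which shows that the rate attained by Resch and Yuan is optimal.
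\end{abstract}

\textbf{Keywords}: Perfectly Secure Message Transmission, Communication Complexity

\section{Introduction}\label{sec:intro}

Perfectly Secure Message Transmission (PSMT) goes back to Dolev, Dwork, Waarts and Yung~\cite{DDWY}. Alice and Bob share no key and are joined by $n$ two-way channels. An adversary Eve, with unlimited computing power, owns $t$ of the channels and may read and replace whatever they carry. Alice holds a secret. Bob must recover it in every execution (\emph{reliability}), and what Eve sees must be independent of it (\emph{privacy}).

One round of communication suffices exactly when $n\ge 3t+1$, and interaction lowers this threshold to $n\geq 2t+1$~\cite{DDWY}. We consider the case where both resources are minimal: $n=2t+1$, and there are two rounds, the first from Bob to Alice. Efficiency is measured by the \emph{communication complexity}, which is the number of bits exchanged for a one-bit secret, and by the \emph{transmission rate}, which is the number of bits exchanged per bit of a long secret.

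Sayeed and Abu-Amara~\cite{SA} gave the first two-round protocol of polynomial cost, with communication complexity $O(n^3\log n)$. Agarwal, Cramer and de Haan~\cite{ACH} reached rate $O(n)$, which is the optimal order~\cite{SNR}, using exponential-time computation. Kurosawa and Suzuki~\cite{KS} did so in polynomial time. Spini and Z\'emor~\cite{SZ} then found a simpler design, in which Bob sends independent random Reed--Solomon codewords, and obtained communication complexity $O(n^2\log n)$. To our knowledge this is still the best published bound. Later, Resch and Yuan~\cite{RY} lowered the rate to $(2+o(1))n$ and proved a matching lower bound for a restricted class of protocols.

Spini and Z\'emor close their paper by asking whether $O(n^2\log n)$ is optimal. They point out that only a linear lower bound is known, and they suggest that going below $n^2$, if possible at all, would take an entirely different approach. We show that one can go well below $n^2$, and that a different approach is indeed required.

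Our main result, Theorem~\ref{thm:main}, is a two-round protocol with worst-case communication complexity
\[
O\bigl(n^{3/2}\log^5 n\bigr).
\]
It remains private if Eve reads the second round on all $n$ channels. The result concerns communication only: as in~\cite{ACH}, Alice examines exponentially many error patterns, and we make no attempt to keep constants small.

Theorem~\ref{thm:quadratic} shows that $\Omega(n^2)$ bits are necessary whenever Bob's messages on any $t+1$ channels are independent, whatever Alice does in the second round. The protocol of~\cite{SZ} is thus optimal, up to a factor $\log n$, among protocols with a first round of that kind. Theorem~\ref{thm:rate} proves the lower bound $2n$ on the rate for all two-round protocols with $n=2t+1\ge3$, removing the restriction in~\cite{RY}.

We take generalized broadcast from~\cite{KS,SZ}. From~\cite{SZ} we also take the idea of publishing one combination of the received words that shows many errors, and the idea of sending the secret by several routes, of which Bob picks one. Letting shares authenticate each other is due to Rabin and Ben-Or~\cite{RB}, and sparse authentication graphs appear in robust secret sharing~\cite{HO,BPRW}. Those schemes fail with positive probability. Our main new ingredient removes this failure exactly. It is related to the inversion of a noise channel by a signed mixture, known in quantum computing as probabilistic error cancellation~\cite{TBG}. There the mixture only serves to estimate an average, whereas ours has to be a probability distribution from which Alice can sample.

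\section{Protocol Overview}\label{sec:overview}

Suppose for now that Alice has a reliable public channel to Bob. Bob sends a random Reed--Solomon codeword $u$ whose symbols are matrices with $\widetilde O(\sqrt n)$ entries, and Alice receives $y=u+e$. She chooses a scalar polynomial $p$ of degree at most $t$ and a matrix $\gamma$, and publishes
\[
y+p\gamma \qquad\text{and}\qquad s+p(0),
\]
where $s$ is the secret. For uniform $p$ this is private. Bob subtracts $u$ and recognizes the honest channels as those on which a multiple of $\gamma$ remains. This works provided that $\gamma$ avoids the symbols of $e$, in a sense made precise below. The difficulty is that exponentially many error patterns are compatible with $y$, while there are only $2^{\widetilde O(\sqrt n)}$ choices of $\gamma$.

Bob therefore lets each symbol be authenticated by $\widetilde O(\sqrt n)$ other channels, and Alice discards the error patterns that contradict her tests. If no forgery succeeds, the remaining patterns involve so few symbols that a suitable $\gamma$ exists. If too many remain, she takes $p=0$, which sends the secret in the clear. This is perfectly reliable, but it leaks with small probability.

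To see how the leak can be removed, consider one test that accepts a modified symbol with probability exactly $\eps$. Let $S_{\rm pass}$ and $S_{\rm fail}$ be the distributions of Alice's reply after the two outcomes. Suppose that after a failure she uses instead
\[
\frac{S_{\rm fail}-\eps S_{\rm pass}}{1-\eps}.
\]
Averaged over the key, her reply to a modified symbol is now exactly $S_{\rm fail}$, as though forgery were impossible. She does not need to know which channels are honest to do this.

Three requirements shape the construction. First, forgeries must be independent events of exactly known probability. With short keys this limits the number of tests, so Alice selects them adaptively, in $O(\log n)$ stages of local computation. Second, Eve can tamper with her own keys and make the outcome of a test depend on an honest symbol. Alice therefore tests only linear combinations of rows that annihilate $\gamma$. Third, the signed mixture must be nonnegative. When a few more forgeries would force $p=0$, Alice must already give substantial probability to $p=0$, and privacy forces her to give the same probability to a whole space of polynomials. Proposition~\ref{prop:key} shows that this space is small enough.

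It remains to dispense with the public channel. We run two auxiliary protocols in parallel. Together they either deliver the secret themselves or show Bob $\Omega(n)$ corrupted channels, after which broadcast has constant overhead.

\smallskip

Section~\ref{sec:setting} fixes the model and collects three tools. Section~\ref{sec:sieve} describes Alice's tests, and Section~\ref{sec:first} turns them into a protocol that uses a public channel. Section~\ref{sec:complete} removes that channel and computes the total cost. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists what is left open.

\section{Setting and Techniques}\label{sec:setting}

\subsection{Model and Notation}

Throughout, $n=2t+1$ with $t\ge1$, and messages have fixed lengths. Eve controls the same set $T$ of channels in both rounds, and we may assume $|T|=t$. The players can sample from any finite distribution with rational probabilities. Until Section~\ref{sec:lower} we assume that $n$ exceeds a suitable absolute constant.

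Eve's \emph{first-round view} consists of her coins and of everything she reads and writes in the first round. To prove privacy we fix this view and show that the distribution of Alice's entire reply does not depend on the secret.

Let $q$ be a prime with $n^2\le q\le 2n^2$ and let $\F=\F_q$. The secret $s$ is an element of $\F$. We identify the channels with $[n]=\{1,\dots,n\}\subset\F$, and write $\overline A=[n]\setminus A$.

Let $U$ be a vector space over $\F$. A \emph{codeword} of $U^n$ is the list of values on $[n]$ of a polynomial of degree at most $t$ with coefficients in $U$, and we identify it with that polynomial. The \emph{syndrome} of $y\in U^n$ is its coset modulo the codewords. If Bob sends a codeword $u$ and Alice receives $y=u+e$, then Eve knows $e$, and hence the syndrome.

A \emph{candidate} is a set of $t+1$ channels, thought of as a guess for $\overline T$. For a candidate $M$, let $e^M$ be the unique word in the coset of $y$ that vanishes on $M$. It depends only on $M$ and the syndrome, and $e^{\overline T}=e$. We also put
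\[
Z_M(X)=\prod_{l\notin M}(X-l).
\]
This polynomial has degree $t$ and satisfies $Z_M(0)\neq0$.

\subsection{Generalized Broadcast}

\begin{lemma}[{\cite{KS}, \cite[Lemma 3]{SZ}}]\label{lem:bcast}
Let $0\le m\le t$. Suppose Alice encodes $m+1$ elements of $\F$ with an $[n,m+1]$ Reed--Solomon code and sends one symbol per channel. If Bob knows $m$ channels of $T$, he recovers these elements without error.
\end{lemma}

We call this \emph{$m$-generalized broadcast}. The case $m=0$ is plain broadcast.

\subsection{Combinations that Show the Errors}

Let $U=\F^{B\times\kappa}$. A row vector $\lambda\in\F^B$ acts on $U^n$ symbol by symbol, so that $\lambda y\in(\F^\kappa)^n$. The next lemma says that a random $\lambda$ shows many errors of every pattern, with at most one exception, of which it shows all the errors. It plays the role of the ``special word'' of~\cite{SZ}, and its proof follows standard arguments from proximity testing~\cite{RVW,AHIV}.

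\begin{lemma}\label{lem:proj}
Let $y\in U^n$, and let $A\subseteq[n]$ have size $t+1+\delta$ with $\delta\ge1$. There is a word $f^A$ in the coset of $y$, depending only on $A$ and the syndrome, such that the following holds for all but a fraction $1/n$ of the vectors $\lambda$. For every candidate $M$, the set $E=\supp(\lambda e^M)$ satisfies
\begin{itemize}
\item[(i)] $|A\cap E|\ge\delta/8$, or
\item[(ii)] $e^M=f^A$ and $E=\supp(e^M)$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof weights are counted on $A$. Nonzero codewords have weight at least $\delta+1$. Let $d(\lambda)$ be the least weight in the coset of $\lambda y$.

Suppose that $d(\lambda^*)\ge\delta/4$ for some $\lambda^*$. By the triangle inequality, each line with direction $\lambda^*$ contains at most one $\lambda$ with $d(\lambda)<\delta/8$. So (i) holds for all $M$, except for a fraction $1/q$ of the $\lambda$, and $f^A$ can be any fixed word of the coset.

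Otherwise, the coset of each $\lambda y$ contains a unique word of weight less than $\delta/4$. This word is a linear function of $\lambda$, because $3\delta/4<\delta+1$. It therefore equals $\lambda f^A$ for some $f^A$ in the coset of $y$. Except for a fraction $n/q\le1/n$ of the $\lambda$, we have $\supp(\lambda f^A)=\supp(f^A)$. If (i) fails for such a $\lambda$, then $\lambda e^M=\lambda f^A$. Hence $f^A$ vanishes on $M$, which gives (ii).
\end{proof}

\subsection{A Mixing Graph}

Put $\Delta=\lceil\sqrt n\,\rceil$ and $\theta=40\ln n/\Delta$.

\begin{lemma}\label{lem:graph}
There is a set of edges $(l,v)\in[n]\times[n]$ such that each channel occurs in at most $4\theta n$ edges, and such that for all $X,Y\subseteq[n]$ of size at least $\Delta$, the number of edges in $X\times Y$ lies strictly between $\theta|X||Y|/2$ and $2\theta|X||Y|$.
\end{lemma}

\begin{proof}
Keep each pair independently with probability $\theta$. By the Chernoff bound, a pair of sets with $\max(|X|,|Y|)=m$ violates the condition with probability at most $2\exp(-\theta|X||Y|/8)\le 2n^{-5m}$. There are at most $n^{2m}$ such pairs. The degree condition also fails with probability $o(1)$.
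\end{proof}

We fix such a graph and view it as bipartite. In an edge $(l,v)$ we call $v$ the \emph{verifier}. By enlarging a set if necessary, we obtain the following consequence.
\begin{equation}\label{eq:few}
\text{If $x\ge\max(|X|,\Delta)$, fewer than $\Delta$ verifiers have $2\theta x$ or more neighbors in $X$.}
\end{equation}

\section{Sieving the Candidates}\label{sec:sieve}

Let $\delta_0=t$ and $\delta_i=\lfloor7\delta_{i-1}/8\rfloor$. Let $I$ be the first index with $\delta_I\le\Delta\ln n$, so that $I\le4\ln n$. In this section and the next we use
\[
B=I+1,\qquad k=\lceil10\Delta\ln n\rceil,\qquad \kappa=4k,\qquad U=\F^{B\times\kappa}.
\]
Bob sends a uniform codeword $u\in U^n$ and Alice receives $y$.

\subsection{Masking along a Direction}\label{sec:direction}

Identify $\F_{q^k}$ with $\F^k$. For each $\xi\in\F_{q^k}$ whose first $B$ coordinates are not all zero, multiply the column formed by these coordinates by the row $(1,\xi,\xi^2,\xi^3)\in\F^\kappa$. We call the resulting matrices \emph{directions}. Any four distinct directions are linearly independent, since the corresponding rows are.

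An element of $U$ \emph{blocks} the direction $\gamma$ if it can be written $a\gamma+a'\gamma'$, where $a,a'\in\F$, $a\ne0$, and $\gamma'\neq\gamma$ is a direction. By four-wise independence, each element blocks at most two directions. For a scalar polynomial $p$ of degree at most $t$, we write $p\gamma$ for the codeword $(p(l)\gamma)_{l\in[n]}$.

\begin{lemma}\label{lem:decode}
Let $e\in U^n$ have weight at most $t$. Suppose that $p=0$, or that no symbol of $e$ blocks $\gamma$. Then $p$ can be computed from $d=e+p\gamma$ alone.
\end{lemma}

\begin{proof}
If $p=0$, then $d$ has at least $t+1$ zero symbols. Let $p\neq0$. For a direction $\gamma'\ne\gamma$, the relation $d_l\in\F\gamma'$ forces $p(l)=0$, so it holds at no more than $t$ positions. In particular $d$ has at most $t$ zero symbols. Moreover $d_l\in\F\gamma$ if and only if $e_l=0$. Thus $\gamma$ is the only direction whose span contains $d_l$ at $t+1$ or more positions, and interpolation on these positions yields $p$.
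\end{proof}

\begin{definition}
A family $\cF$ of candidates is \emph{tame} if the symbols $e^M_l$, for $M\in\cF$ and $l\in[n]$, take at most $n^k$ values. It is \emph{$i$-confined} if there are $i+1$ sets of size $t+1+\delta_i$ such that each member of $\cF$ has at most $i\Delta$ elements outside one of these sets. It is \emph{$i$-good} if it is tame or $i$-confined.
\end{definition}

All three properties pass to subfamilies, and the family of all candidates is $0$-confined. An $i$-confined family has at most $(i+1)(n+1)^{\delta_i+2i\Delta}$ members. This is at most $n^{10\delta_i}$ for $i<I$, and at most $n^{k-1}$ for $i=I$. Hence \emph{every $I$-good family is tame}.

\subsection{Authenticating the Symbols}\label{sec:auth}

A \emph{scale} is a number $h\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $h\le t/200$. The largest scale $\hmax$ exceeds $t/400$. For $1\le i\le I$, let $h_i$ be the largest scale with $3h_i\le\delta_i$. Either $h_i=\hmax$ or $6h_i>\delta_i$, so in both cases $\delta_{i-1}\le400h_i$. Put
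\[
w_h=\min\bigl(n,\lceil 2\cdot10^6h\ln n\rceil\bigr),\qquad a_h=\lceil4\kappa/(\theta h)\rceil .
\]
For each scale $h$, give each verifier $v$ its own $a_h$ points of $\F$. This is possible because $na_h\le q$. Let $L_{h,v}:\F^\kappa\to\F^{a_h}$ evaluate a vector, read as a polynomial of degree less than $\kappa$, at these points. Counting roots gives:
\begin{equation}\label{eq:roots}
\text{if $x\neq0$, then $L_{h,v}(x)=0$ for at most $\theta h/4$ verifiers $v$.}
\end{equation}

A \emph{slot} is a tuple $\sigma=(i,h,l,v)$ consisting of a \emph{stage} $i\in\{1,\dots,I\}$, a scale $h$ and an edge $(l,v)$. Its \emph{ends} are $l$ and $v$. Let $N\le n^2$ be the number of slots. Let $\K$ be an extension field of $\F$, whose size we fix in Section~\ref{sec:cancel}, and put $\eps=1/|\K|$. Along with $u$, Bob sends the following \emph{authentication data}, in which the keys and pads are uniform and independent.
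\begin{itemize}
\item For each $(i,h,v)$, channel $v$ carries a \emph{key} $\rho_{i,h,v}$. This is a polynomial of degree less than $\lceil2\theta w_h\rceil$ with coefficients in $\K^{a_h}$.
\item For each slot $\sigma=(i,h,l,v)$, channel $l$ carries a \emph{pad} $r_\sigma\in\K^B$, and channel $v$ carries a \emph{tag} $\tau_\sigma\in\K^B$. The $b$-th coordinate of $\tau_\sigma-r_\sigma$ is $\langle\rho_{i,h,v}(l),L_{h,v}(u_l^b)\rangle$, where $u_l^b$ is the $b$-th row of $u_l$.
\end{itemize}

A \emph{query} $Q$ consists of a vector $\lambda\in\F^B$ and, for each scale $h$, a \emph{window} $W_h\subseteq[n]$ with $|W_h|\le w_h$. We require $W_{\hmax}=[n]$. A verifier is \emph{overloaded} at scale $h$ if it has at least $2\theta w_h$ neighbors in $W_h$. By~\eqref{eq:few}, fewer than $\Delta$ verifiers are overloaded at each scale.

When Alice uses $Q$ at stage $i$, she \emph{tests} the slots $\sigma=(i,h,l,v)$ for which $l\in W_h$ and $v$ is not overloaded at scale $h$. With primes denoting received values, the test passes if
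\begin{equation}\label{eq:test}
\lambda\tau'_\sigma-\lambda r'_\sigma=\bigl\langle\rho'_{i,h,v}(l),\,L_{h,v}(\lambda y_l)\bigr\rangle .
\end{equation}
A test whose two ends are honest always passes. A tested slot is \emph{active} for a candidate $H$ if $v\in H$ and $L_{h,v}(\lambda e^H_l)\ne0$. For $H=\overline T$, an active slot that passes is a successful forgery.

\subsection{The Sieve}

Let $E_0=\supp(f^{[n]})$, in the notation of Lemma~\ref{lem:proj}. In a \emph{random query}, $\lambda$ is uniform, and $W_h$ is the union of two sets: an independent uniform set of size $\min(n,\lceil10^6h\ln n\rceil)$, and the first $\min(24h,|E_0|)$ elements of $E_0$.

\begin{definition}\label{def:adm}
A query is \emph{admissible} for $\cF$ at stage $i$ if $\cF$ is tame, or if for every $H\in\cF$ the set $E=\supp(\lambda e^H)$ has one of the following properties.
\begin{itemize}
\item[(a)] $E=\supp(e^H)$, and at every scale $h$ we have $E\subseteq W_h$ or $|E\cap W_h|\ge24h$.
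\item[(b)] $|E\cap W_h|\ge24h$ at every scale $h\ge h_i$. Moreover there are $i$ sets of size $t+1+\delta_i$ such that each $M\in\cF$ with $|M\cap E|<\Delta$ has at most $i\Delta$ elements outside one of them.
\end{itemize}
\end{definition}

A query that is admissible for $\cF$ is admissible for every subfamily of $\cF$.

\begin{lemma}\label{lem:adm}
If $\cF$ is $(i-1)$-good, a random query is admissible for $\cF$ at stage $i$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
We may assume that $\cF$ is $(i-1)$-confined, by sets $A_1,\dots,A_i$. With probability $1-o(1)$, the vector $\lambda$ satisfies Lemma~\ref{lem:proj} for all these sets and for $[n]$. Fix such a $\lambda$, and let $H\in\cF$.

If $|E|<t/8$, the lemma for $[n]$ gives $E=\supp(e^H)=E_0$, and (a) holds by construction of the windows. Assume now that $|E|\ge t/8\ge n/17$. Then $|E\cap W_h|<24h$ is impossible if $W_h=[n]$. In general it has probability at most $n^{-7000h}$, by the Chernoff bound for sampling without replacement.

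If alternative (ii) holds for some $A_j$, then $E=\supp(e^H)$ is one of the $i$ sets $\supp(f^{A_j})$. A union bound over these sets and the scales gives (a) for all such $H$, with probability $1-o(1)$.

Otherwise (i) holds for every $A_j$. Then $|A_j\setminus E|\le t+1+\delta_i$, and these sets, enlarged if necessary, satisfy the second part of (b). Since $|\cF|\le n^{10\delta_{i-1}}\le n^{4000h_i}$, a union bound gives the first part for all such $H$, with probability $1-o(1)$.
\end{proof}

For a set $\cR$ of slots, let $\cF_i(\cR)$ be the family of candidates that do not contain both ends of any slot of $\cR$ of stage at most $i$. In the following algorithm, which Alice runs locally, the slots of a given set $\Phi$ are \emph{pardoned}: they count as passing whatever their outcome.

\begin{framed}
\begin{algo}\label{algo:sieve}
The input consists of the received data and a set $\Phi$ of slots. Start with $\cR=\emptyset$, and do the following for $i=1,\dots,I$.
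\begin{itemize}
\item[1.] Draw a random query $Q_i$, conditioned on being admissible for $\cF_{i-1}(\cR)$ at stage $i$.
\item[2.] Add to $\cR$ the tested slots of stage $i$ that fail and are not in $\Phi$.
\item[3.] If $\cF_i(\cR)$ is not $i$-good, abort.
\end{itemize}
\end{algo}
\end{framed}

Write $\bQ=(Q_1,\dots,Q_I)$, and let $\lambda_i$ be the vector of $Q_i$. After an abort we draw the remaining queries without conditioning, so that $\bQ$ is always defined.

We need to describe runs without reference to the actual test outcomes. Let $\cR$ be any set of slots. The pair $(\bQ,\cR)$ \emph{clears} stage $i$ if $Q_i$ is admissible for $\cF_{i-1}(\cR)$ and $\cF_i(\cR)$ is $i$-good. It is \emph{complete} if it clears every stage. It \emph{aborts at stage $i$} if it clears the earlier stages and $Q_i$ is admissible, but $\cF_i(\cR)$ is not $i$-good. In these two cases, let $\omega(\bQ,\cR)$ be the product, over the stages reached, of the reciprocals of the probabilities that a random query is admissible. Lemma~\ref{lem:adm} gives $1\le\omega\le2^I$. For all other pairs put $\omega=0$. These notions depend on the received data only through the syndrome of $y$.

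Let $\beta(\bQ)$ be the probability of $\bQ$ when the queries are drawn independently without conditioning, and let $\cR(\bQ)$ be the set of tested slots that actually fail. Then Algorithm~\ref{algo:sieve} draws $\bQ$ with probability
\begin{equation}\label{eq:law}
\beta(\bQ)\;\omega\bigl(\bQ,\cR(\bQ)\setminus\Phi\bigr).
\end{equation}

\subsection{Runs that Almost Abort}

The next statement is the combinatorial core of the construction. If pardoning a few slots causes an abort, then the candidates that explain the run without forgery span a small space.

\begin{prop}\label{prop:key}
Let $\cR$ and $\Psi$ be sets of slots such that $(\bQ,\cR\setminus\Psi)$ aborts. Let $\cH$ be the set of those $H\in\cF_I(\cR\setminus\Psi)$ whose active slots all lie in $\cR$. Then the space
\[
V(\bQ,\cR,\Psi)=\operatorname{span}\{Z_H:H\in\cH\}
\]
has dimension at most $400|\Psi|$. In particular, $\cH$ is empty if $\Psi$ is.
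\end{prop}

\begin{proof}
Put $j=|\Psi|$. If $j>\hmax$, then $400j\ge t+1$ and there is nothing to prove. So assume that $j\le\hmax$ and $\cH\ne\emptyset$. Let $i$ be the stage of the abort. From now on all slots, windows and the vector $\lambda$ are those of stage $i$, and we write $\cF=\cF_i(\cR\setminus\Psi)$. Since $\cF$ is not $i$-good, $\cF_{i-1}(\cR\setminus\Psi)$ is not tame. Hence every $H\in\cH$ satisfies (a) or (b) of Definition~\ref{def:adm}. Let $J$ be the set of verifiers that occur in $\Psi$, so that $|J|\le j$.

Fix $H\in\cH$, and put $\eta=\lambda e^H$ and $E=\supp\eta$. Let $D$ be the union of all $H'\in\cH$ with $\lambda e^{H'}=\eta$. Then $H\subseteq D\subseteq\overline E$. Call a tested slot \emph{live} if $L_{h,v}(\eta_l)\ne0$. We use two facts.
\begin{itemize}
\item[(F1)] No member of $\cF$ contains both ends of a live slot with verifier in $D\setminus J$. Indeed, such a slot is active for some member of $\cH$, so it lies in $\cR\setminus\Psi$.
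\item[(F2)] If $X\subseteq E\cap W_h$ and $|X|\ge\Delta$, then any $h$ verifiers that are not overloaded at scale $h$ are joined to $X$ by more than $\theta h|X|/4$ live slots of that scale. This follows from Lemma~\ref{lem:graph} and~\eqref{eq:roots}.
\end{itemize}
Call $M\in\cF$ \emph{far} if $|M\cap E|\ge\Delta$, and \emph{near} otherwise. Put $h^*=\Delta$ if $H$ satisfies (a), and $h^*=h_i$ otherwise.

\medskip\noindent
\emph{Step 1: for every far $M$ and every scale $h\ge\max(h^*,j)$,}
\begin{equation}\label{eq:far}
|E\setminus M|\le|\overline D\setminus M|<|M\cap D|<3h .
\end{equation}
The first two inequalities hold because $E\subseteq\overline D$ and $|\overline D|<|M|$. For the last, it suffices to show that $|M\cap E\cap W_h|\ge\Delta$. Indeed, (F1) and (F2) then leave fewer than $h$ verifiers in $(M\cap D)\setminus J$ that are not overloaded, so $|M\cap D|<h+\Delta+j\le3h$.

We proceed downwards through the scales. The required bound is clear if $E\subseteq W_h$, and in particular at $\hmax$. Otherwise $|E\cap W_h|\ge24h$, while~\eqref{eq:far} at scale $2h$ gives $|E\setminus M|<6h$. This proves the bound.

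\medskip\noindent
\emph{Step 2: we have $j>\Delta$ and $|D|\le t+6j$.}
We first show that $\cF$ would be $i$-good if $j\le h^*$, or if it had no far member.

Suppose that $H$ satisfies (a). The word $e^M$ equals $e^H$ minus the codeword that agrees with $e^H$ on $M$. For near $M$, each symbol of $e^M$ is therefore a linear combination of at most $\Delta$ symbols of $e^H$. There are at most $(nq)^\Delta$ such combinations. If $j\le h^*=\Delta$, then~\eqref{eq:far} shows that there are at most $(n+1)^{6\Delta}$ far members. In both situations $\cF$ would be tame.

Suppose instead that $H$ satisfies only (b). The $i$ sets given by (b) account for the near members. Assume that $j\le h$, where $h=h_i$. We find one more set for the far members. Let $S$ be the set of verifiers that, at scale $h$, are not overloaded and have fewer than $6\theta h$ live slots. Applying (F2) to $X=E\cap W_h$, of size at least $24h$, gives $|S|<h$. Let $A$ be the union of $\overline D$, $J$, $S$ and the verifiers overloaded at scale $h$. Then $|A|\le t+3h\le t+\delta_i$. If $M$ is far, then by (F1) each $v\in M\setminus A$ has at least $6\theta h$ neighbors in $E\setminus M$. This set has fewer than $3h$ elements, so $|M\setminus A|<\Delta$ by~\eqref{eq:few}. Thus $\cF$ would be $i$-confined.

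We conclude that $j>h^*\ge\Delta$ and that a far member $M$ exists. Applying~\eqref{eq:far} at the scale with $j\le h<2j$ gives $|D|\le|\overline M|+|M\cap D|\le t+6j$.

\medskip\noindent
\emph{Step 3: twins.}
Call $H'\in\cH$ a \emph{twin} of $H$ if $|H\cap H'|\ge t/4$ and $\lambda e^{H'}\neq\eta$. We claim that the union of all twins has at most $t+\Delta$ elements.

Let $H'$ be a twin and put $E'=\supp(\lambda e^{H'})$. Since $3\hmax<t/4$, Step~1 applied to $H$ and to $H'$ gives $|H'\cap E|<\Delta$ and $|H\cap E'|<\Delta$. The nonzero codeword $\eta-\lambda e^{H'}$ vanishes on $\overline{E\cup E'}$, so this set has at most $t$ elements. Hence $|H\cup H'|\le t+2\Delta$, and so $|H\setminus H'|\le2\Delta$.

Fix one twin $H'$. Consider a channel $l\in E\cup E'$ that belongs to some twin $H''$. Apply (F1) and~\eqref{eq:roots} at scale $\hmax$, for $H$ if $l\in E$ and for $H'$ otherwise. Counting the overloaded verifiers as well, we find that $l$ has at most $\theta\hmax/4+\Delta$ neighbors among the verifiers in $(H\cap H'\cap H'')\setminus J$. It therefore has at most $\theta\hmax/4+5\Delta\le\theta t/4$ neighbors among those in $H\setminus J$. Since $|H\setminus J|\ge t/2$, Lemma~\ref{lem:graph} allows fewer than $\Delta$ such channels $l$. All other elements of twins lie in $\overline{E\cup E'}$, which proves the claim.

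\medskip\noindent
\emph{Step 4: the dimension.}
Three candidates cannot have pairwise intersections smaller than $t/4$, since their union would have more than $n$ elements. So we can choose at most two members of $\cH$ such that every member meets one of them in at least $t/4$ channels. By Steps~2 and~3, every member of $\cH$ then lies in one of at most four sets of size at most $t+6j$. The polynomials $Z_H$ with $H\subseteq A$ vanish on $\overline A$, so they span a space of dimension at most $t+1-|\overline A|=|A|-t$. The total dimension is at most $24j$.
\end{proof}

\section{A First Protocol}\label{sec:first}

In this section Alice may use a reliable public channel in the second round.

\subsection{Choosing the Mask}

To each run we attach a distribution $\Gamma_{\bQ,\cR}$ on codewords, which we call \emph{masks}. If $(\bQ,\cR)$ aborts, the mask is $0$. If it is complete, the mask is $p\gamma$, where $\gamma$ and $p$ are drawn independently as follows.

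A direction $\gamma$ is \emph{hidden} if $\lambda_i\gamma=0$ for all $i$. Since $B=I+1$, some nonzero column is annihilated by all the $\lambda_i$, so there are at least $q^{k-B}\ge4n^k$ hidden directions. A hidden direction is \emph{safe} if no symbol $e^M_l$ with $M\in\cF_I(\cR)$ blocks it. The family $\cF_I(\cR)$ is tame, so at least half of the hidden directions are safe. We draw $\gamma$ uniformly among the safe ones.

Call a set $\Psi$ of slots \emph{fatal} if $(\bQ,\cR\setminus\Psi)$ aborts. Fatal sets are nonempty. Put $\Lambda=3Nq^{400}$, and for each scalar polynomial $p$ of degree at most $t$ put
\[
\varphi_{\bQ,\cR}(p)=\max\bigl\{\Lambda^{-|\Psi|}:\ \Psi\text{ is fatal and }p\in V(\bQ,\cR,\Psi)\bigr\},
\]
with $\max\emptyset=0$. Proposition~\ref{prop:key} gives
\[
\sum_p\varphi_{\bQ,\cR}(p)\le\sum_{j\ge1}N^jq^{400j}\Lambda^{-j}=\frac12 .
\]
We draw $p$ from the distribution $P_{\bQ,\cR}$ obtained by adding a constant to $\varphi_{\bQ,\cR}$. This constant lies between $q^{-t-1}/2$ and $q^{-t-1}$.

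Now fix the received data. Let $\Pi_\Phi$ be the distribution of the mask when we run Algorithm~\ref{algo:sieve} with pardoned set $\Phi$ and then draw from $\Gamma_{\bQ,\cR(\bQ)\setminus\Phi}$.

\begin{lemma}\label{lem:dominate}
For every set $\Phi$ of slots and every codeword $c$,
\[
\Pi_\Phi(c)\le2^{I+3}\Lambda^{|\Phi|}\,\Pi_\emptyset(c).
\]
\end{lemma}

\begin{proof}
Fix $\bQ$, write $\cR=\cR(\bQ)$, and suppose first that $(\bQ,\cR\setminus\Phi)$ is complete. We have $\cF_i(\cR)\subseteq\cF_i(\cR\setminus\Phi)$ for all $i$, so $(\bQ,\cR)$ is complete too. We compare the two runs.
\begin{itemize}
\item By~\eqref{eq:law}, pardoning multiplies the probability of $\bQ$ by at most $2^I$.
\item A direction that is safe for $\cR\setminus\Phi$ is safe for $\cR$. So pardoning multiplies the probability of each $\gamma$ by at most $2$.
\item If $\Psi$ is fatal for $\cR\setminus\Phi$, then $\Psi\cup\Phi$ is fatal for $\cR$, and $V(\bQ,\cR\setminus\Phi,\Psi)\subseteq V(\bQ,\cR,\Psi\cup\Phi)$. So $P_{\bQ,\cR\setminus\Phi}\le2\Lambda^{|\Phi|}P_{\bQ,\cR}$.
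\end{itemize}
Complete runs therefore contribute at most $2^{I+2}\Lambda^{|\Phi|}\Pi_\emptyset(c)$ to $\Pi_\Phi(c)$.

Aborting runs contribute only to $c=0$. Whether the pardoned algorithm aborts at stage $i$ is determined by the prefix $Q_1,\dots,Q_i$. On such a prefix the unpardoned algorithm has smaller families, so it reaches stage $i$ and finds all these queries admissible. It therefore draws the prefix with at least $2^{-I}$ times the probability with which the pardoned algorithm does. Having drawn it, it either aborts, or completes a run for which $\Phi$ is fatal. Since $0\in V(\bQ,\cR,\Phi)$, in both cases the mask is $0$ with probability at least $\Lambda^{-|\Phi|}$. The prefixes define disjoint events, so aborting runs contribute at most $2^I\Lambda^{|\Phi|}\Pi_\emptyset(0)$.
\end{proof}

\subsection{Cancelling the Forgeries}\label{sec:cancel}

Let $\K$ be the smallest extension of $\F$ with at least $2^{I+4}N\Lambda$ elements. Its size is polynomial in $n$. Recall that $\eps=1/|\K|$, and define
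\[
\chi(\Phi)=\frac{(-\eps)^{|\Phi|}}{(1-\eps)^N},\qquad \pi=\sum_\Phi\chi(\Phi)\,\Pi_\Phi .
\]
The weights $\chi$ form a signed product measure of total mass $1$. Each slot is pardoned with weight $-\eps/(1-\eps)$ and left alone with weight $1/(1-\eps)$.

\begin{lemma}\label{lem:positive}
For all received data, $\pi$ is a probability distribution whose support is contained in that of $\Pi_\emptyset$.
\end{lemma}

\begin{proof}
The total mass is $1$, and Lemma~\ref{lem:dominate} gives the inclusion of supports. Since $(1+\eps\Lambda)^N-1\le2N\eps\Lambda\le2^{-I-3}$, the same lemma gives
\[
(1-\eps)^N\pi(c)\ \ge\ \Pi_\emptyset(c)\Bigl(1-2^{I+3}\bigl((1+\eps\Lambda)^N-1\bigr)\Bigr)\ \ge\ 0.\qedhere
\]
\end{proof}

A mask $c=p\gamma$ determines $p$, because distinct directions are not proportional. We can now state the protocol.

\begin{framed}
\begin{protocol}\label{prot:public}
Alice holds $s\in\F$ and has a reliable public channel to Bob.
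\begin{itemize}
\item[I.] Bob sends a uniform codeword $u\in U^n$ and the authentication data of Section~\ref{sec:auth}.
\item[II.] From what she receives, Alice computes $\pi$ and draws a mask $p\gamma$ from it. She publishes $\hat y=y+p\gamma$ and $s+p(0)$.
\item[III.] Bob applies Lemma~\ref{lem:decode} to $\hat y-u$, obtains $p$, and recovers $s$.
\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:public}
Protocol~\ref{prot:public} is perfectly private and perfectly reliable.
\end{prop}

\begin{proof}
Let $H=\overline T$ and $e=y-u=e^H$.

\medskip\noindent
\emph{Privacy:} Fix Eve's first-round view. This fixes $e$ and the syndrome, and hence $\beta$, $\omega$ and $\Gamma$. Each tag that Eve reads either concerns one of her own symbols or is masked by a pad that she does not see. So $u$ is uniform among the codewords with the observed values on $T$, and the keys of the honest verifiers are uniform and independent of $u$.

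Fix $u$ and $\bQ$, and consider a tested slot $\sigma=(i,h,l,v)$.
\begin{itemize}
\item If $l,v\in H$, it passes. If $l,v\in T$, its outcome is fixed by Eve's view.
\item If $l\in H$ and $v\in T$, the true and the received key and tag are all fixed by her view. Then $\lambda_ir_\sigma$ is a function of $\lambda_iu_l$, and so is the outcome.
\item If $l\in T$ and $v\in H$, test~\eqref{eq:test} reads
\[
\bigl\langle\rho_{i,h,v}(l),L_{h,v}(\lambda_ie_l)\bigr\rangle=\lambda_i(r_\sigma-r'_\sigma),
\]
and the right-hand side is fixed by her view. If $\sigma$ is not active for $H$, the outcome is fixed. If it is active, it passes with probability exactly $\eps$.
\end{itemize}
Overloaded verifiers are not used, so each key is evaluated at no more points than it has coefficients. The outcomes of the active slots are therefore independent.

Define a signed measure on sets of slots by averaging over the honest keys:
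\[
\nu_{u,\bQ}(\cR)=\Ex\Bigl[\ \sum_{\Phi\,:\,\cR(\bQ)\setminus\Phi=\cR}\chi(\Phi)\Bigr].
\]
It is a product over the slots. An active slot belongs to $\cR$ with weight $(1-\eps)\cdot\frac1{1-\eps}=1$, and is absent with weight $0$. Consequently:
\begin{itemize}
\item[(P1)] if $\nu_{u,\bQ}(\cR)\ne0$, then $\cR$ contains every slot that is active for $H$, and no slot with both ends in $H$;
\item[(P2)] $\nu_{u,\bQ}$ depends on $u$ only through $\lambda_1u,\dots,\lambda_Iu$.
\end{itemize}
By~\eqref{eq:law}, the joint distribution of $u$ and the mask $c$ is
\[
\Pr[u,c]=\Pr[u]\sum_{\bQ,\cR}\beta(\bQ)\,\nu_{u,\bQ}(\cR)\,\omega(\bQ,\cR)\,\Gamma_{\bQ,\cR}(c).
\]
Consider a pair $(\bQ,\cR)$ that contributes to this sum. By (P1) and Proposition~\ref{prop:key} with $\Psi=\emptyset$, it does not abort, so it is complete. By (P1) again, $Z_H\in V(\bQ,\cR,\Psi)$ for every fatal $\Psi$. Hence $P_{\bQ,\cR}$ is invariant under adding multiples of $Z_H$.

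Expand $\Gamma_{\bQ,\cR}$ as a sum over pairs $(\gamma,p)$. For $a\in\F$, apply the bijection
\[
(u,\bQ,\cR,\gamma,p)\longmapsto(u-aZ_H\gamma,\ \bQ,\ \cR,\ \gamma,\ p+aZ_H).
\]
It preserves $\Pr[u]$, since $Z_H$ vanishes on $T$. It preserves $\nu_{u,\bQ}$ by (P2), since $\gamma$ is hidden. It therefore preserves the weight of every term. It also preserves $\hat y=u+e+p\gamma$, while it shifts $p(0)$ by $aZ_H(0)$. So $p(0)$ is uniform and independent of $\hat y$, and Alice's reply is independent of $s$.

\medskip\noindent
\emph{Reliability:} By Lemma~\ref{lem:positive}, the mask lies in the support of $\Pi_\emptyset$. So either it is $0$, or $\gamma$ is safe for a family $\cF_I(\cR(\bQ))$. This family contains $H$, because tests between honest channels pass. In the second case no symbol of $e$ blocks $\gamma$. Lemma~\ref{lem:decode} applies in both cases.
\end{proof}

\noindent
\emph{Communication cost.} Each element of $\F$ or $\K$ takes $O(\log n)$ bits, and there are $O(\log^2n)$ pairs $(i,h)$. In the first round each channel carries:
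\begin{itemize}
\item one symbol of $u$, which has $B\kappa=O(\sqrt n\log^2n)$ elements;
\item for each $(i,h)$, a key of $\lceil2\theta w_h\rceil a_h=O(\kappa\log n+\theta n)=O(\sqrt n\log^2n)$ elements;
\item for each $(i,h)$, pads and tags totalling $O(\theta nB)=O(\sqrt n\log^2n)$ elements.
\end{itemize}
The first round thus costs $O(n^{3/2}\log^5n)$ bits. The public message has $O(n^{3/2}\log^3n)$ bits.

\section{The Complete Protocol}\label{sec:complete}

Plain broadcast would multiply the length of the public message by $n$. We avoid this by exposing corrupted channels to Bob, first $\Omega(\sqrt n)$ of them and then $\Omega(n)$.

\subsection{Exposing the First Channels}

The classical protocols~\cite{DDWY,SA} send a whole polynomial on one channel and its values on the others. We spread each polynomial over a group of $\sqrt n$ channels instead, in the spirit of packed secret sharing~\cite{FY}.

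Let $g=\lfloor\sqrt n\rfloor$, and fix disjoint groups $G_1,\dots,G_g$ of $g$ channels each. Put $m=\lceil g/4\rceil$ and $b=\lceil(t+1)/m\rceil$. Define
\[
d_j=\min\bigl((j-1)b,\ t+1-b\bigr),\qquad S_v(X)=\sum_{j=1}^m v^{j-1}X^{d_j}\quad(v\in[n]).
\]

\begin{framed}
\begin{protocol}\label{prot:small}
Alice holds $s\in\F$.
\begin{itemize}
\item[I.] On each channel $v$ of each group, Bob sends an independent uniform polynomial $R_v\in\F[X]$ of degree less than $b$. He sets $F_a=\sum_{v\in G_a}S_vR_v$ for $a=1,\dots,g$, and sends $F_1(l),\dots,F_g(l)$ on each channel $l$.
\item[II.] Alice receives polynomials $R'_v$ and values $y_{a,l}$. She forms $F'_a=\sum_{v\in G_a}S_vR'_v$ and the $g\times n$ matrix $C$ with entries $y_{a,l}-F'_a(l)$. She broadcasts which of the following cases holds.
\begin{itemize}
\item[(i)] $C$ has rank less than $m$. She takes the first $w\in\F^g$ with $wC=0$ that has fewer than $m$ zero coordinates. She broadcasts $w$ and $s+\sum_aw_aF'_a(0)$.
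\item[(ii)] $C$ has rank at least $m$. She takes $m$ nonzero entries in distinct rows and distinct columns. For the $j$-th of them, in position $(a,l)$, she sends the record $\bigl(a,\,l,\,y_{a,l},\,(R'_v(l))_{v\in G_a}\bigr)$ by $\lfloor j/2\rfloor$-generalized broadcast.
\end{itemize}
\item[III.] In case (i), Bob subtracts $\sum_aw_aF_a(0)$. In case (ii), he decodes the records in order and compares them with what he sent.
\end{itemize}
\end{protocol}
\end{framed}

In case (i), the left kernel of $C$ has dimension more than $g-m$, so it contains a vector equal to $1$ on more than $g-m$ coordinates. In case (ii), a nonzero $m\times m$ minor provides the required entries.

\begin{prop}\label{prop:small}
Protocol~\ref{prot:small} is perfectly private, and Bob either obtains $s$ or identifies at least $g/8$ channels of $T$.
\end{prop}

\begin{proof}
\emph{Privacy:} The matrix $C$ is a linear function of Eve's modifications, so her view determines the case and the vector $w$. In case (ii) the secret is not used. For case (i), write
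\[
F_a=\sum_{j=1}^mX^{d_j}\sum_{v\in G_a}v^{j-1}R_v .
\]
Suppose that $G_a$ has at least $m$ honest members. By invertibility of the Vandermonde matrix, the $m$ inner sums are uniform and independent given the $R_v$ with $v\in T$. The intervals $[d_j,d_j+b-1]$ cover $\{0,\dots,t\}$, so $F_a$ is then uniform of degree at most $t$. Thus $F_a(0)$ is uniform given Eve's view and the other groups. At most $4t/(3g)\le0.7g$ groups have fewer than $m$ honest members, and $w$ has fewer than $g/4$ zeros. So $\sum_aw_aF_a(0)$ is uniform. Alice's mask differs from it by a quantity known to Eve.

\medskip\noindent
\emph{Reliability:} In case (i), the polynomial $\sum_aw_aF'_a$ takes the value $\sum_aw_ay_{a,l}$ at every $l$. It agrees with $\sum_aw_aF_a$ on the $t+1$ honest channels, so the two polynomials are equal.

In case (ii), each record differs somewhere from the values that Bob sent. It thus exposes either $l$ or a specific member of $G_a$. A channel is involved in at most two records. After $j-1$ records Bob therefore knows at least $\lfloor j/2\rfloor$ channels of $T$, and can decode the $j$-th record by Lemma~\ref{lem:bcast}. At the end he knows at least $m/2\ge g/8$ of them.
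\end{proof}

\subsection{Exposing a Constant Fraction}

The next protocol is a short version of the technique of~\cite[Sections 5.3 and 5.4]{SZ}. It uses Lemma~\ref{lem:proj} with symbols in $\F^{2\times1}$ and $A=[n]$.

\begin{framed}
\begin{protocol}\label{prot:large}
Alice holds $s\in\F$.
\begin{itemize}
\item[I.] Bob sends a uniform codeword $u\in(\F^{2\times1})^n$.
\item[II.] Alice receives $y$. She takes the first nonzero $\lambda$ that satisfies Lemma~\ref{lem:proj}, and the first $\mu\in\F^2$ that is linearly independent of $\lambda$. She computes the codeword $\tilde u=y-f^{[n]}$. She sends $\lambda$, $\lambda y$ and $s+\mu\tilde u(0)$ by $\lfloor g/8\rfloor$-generalized broadcast.
\item[III.] Bob computes $E=\supp(\lambda y-\lambda u)$. If $|E|<t/8$, he subtracts $\mu u(0)$ from the last element.
\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:large}
Protocol~\ref{prot:large} is perfectly private. If Bob knows at least $g/8$ channels of $T$, he either obtains $s$ or identifies at least $t/8$ channels of $T$.
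\end{prop}

\begin{proof}
\emph{Privacy:} Eve's view determines $\lambda$, $\mu$, $y-u$ and $\tilde u-u$. The codewords $\lambda u$ and $\mu u$ are independent, and she knows only $t$ values of each. So $\mu u(0)$ is uniform given $\lambda y$.

\medskip\noindent
\emph{Reliability:} Bob decodes the reply by Lemma~\ref{lem:bcast}, and $E\subseteq T$. If $|E|<t/8$, Lemma~\ref{lem:proj} with $M=\overline T$ gives $y-u=f^{[n]}$, that is, $\tilde u=u$.
\end{proof}

\subsection{Putting the Parts Together}

\begin{framed}
\begin{protocol}\label{prot:final}
Alice holds $s\in\F$.
\begin{itemize}
\item[I.] Bob performs the first rounds of Protocols~\ref{prot:public}, \ref{prot:small} and~\ref{prot:large}, with independent randomness.
\item[II.] Alice performs the three second rounds with the same secret $s$. She sends the public message of Protocol~\ref{prot:public} by $\lfloor t/8\rfloor$-generalized broadcast.
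\item[III.] Bob processes Protocol~\ref{prot:small}, then Protocol~\ref{prot:large}, then Protocol~\ref{prot:public}. He stops as soon as he obtains $s$.
\end{itemize}
\end{protocol}
\end{framed}

\begin{thm}\label{thm:main}
For all sufficiently large $n=2t+1$, and with no bound on local computation, Protocol~\ref{prot:final} is a two-round PSMT protocol with communication complexity $O(n^{3/2}\log^5n)$. It is perfectly private even if Eve reads the second round on all channels.
\end{thm}

\begin{proof}
\emph{Privacy:} What Eve writes in the first round is a function of her coins and of what she reads. Given her first-round view, the three parts therefore remain independent, each with the conditional distribution used in its privacy proof. The distribution of each reply does not depend on $s$, so neither does their joint distribution.

\medskip\noindent
\emph{Reliability:} By Propositions~\ref{prop:small} and~\ref{prop:large}, Bob either obtains $s$ or identifies at least $t/8$ channels of $T$, and he knows which has happened. In the second case he decodes the public message, and Proposition~\ref{prop:public} applies.

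\medskip\noindent
\emph{Communication complexity:}
\begin{itemize}
\item The first round of Protocol~\ref{prot:public} takes $O(n^{3/2}\log^5n)$ bits. Its public message is sent with constant overhead.
\item Protocol~\ref{prot:small} takes $O(n^{3/2})$ field elements in the first round, and $O\bigl(n\sum_{j\le m}g/j\bigr)=O(n^{3/2}\log n)$ in the second.
\item Protocol~\ref{prot:large} takes $O(n^2/g)=O(n^{3/2})$ field elements.
\end{itemize}
The total is $O(n^{3/2}\log^5n)$ bits.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now consider an arbitrary two-round PSMT protocol with $n=2t+1\ge3$. We write $x$ for the word Bob sends, $y$ for the word Alice receives and $z$ for her reply, with one coordinate per channel. Both bounds use the following form of the usual indistinguishability argument~\cite{DDWY}.

\begin{lemma}\label{lem:glue}
Let $x$ be a possible first-round word, and let $H,H'$ be candidates. Let $y$ agree with $x$ on $H$, and let $y'$ agree with $x$ on $H'$. Let $z$ be a possible reply to $y$ with secret $s$, and $z'$ a possible reply to $y'$ with secret $s'$. If $z$ and $z'$ agree on $H\cap H'$, then $s=s'$.
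\end{lemma}

\begin{proof}
Fix coins for Bob that produce $x$, and a word $z''$ that agrees with $z$ on $H$ and with $z'$ on $H'$. An adversary controlling $\overline H$ can turn $x$ into $y$ and $z$ into $z''$. An adversary controlling $\overline{H'}$ can turn $x$ into $y'$ and $z'$ into $z''$. Bob has the same view in both executions.
\end{proof}

\subsection{Independent First Rounds}

The next theorem applies to every protocol in which Bob sends independent uniform words of MDS codes of dimension $t+1$, as he does in~\cite{SZ}. Protocol~\ref{prot:final} escapes it, since some sets of $O(\sqrt n)$ channels carry dependent messages. The splitting into low and high degrees in the proof is in the spirit of Haramaty, Lee and Viola~\cite{HLV}.

\begin{thm}\label{thm:quadratic}
Suppose that any $t+1$ coordinates of $x$ are mutually independent. Then, even for a one-bit secret, Alice sends at least $t/4-1$ bits on every channel. The communication complexity is therefore $\Omega(n^2)$.
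\end{thm}

\begin{proof}
Fix a channel $i$, and let $L$ be the number of possible values of $z_i$. Let $\mathcal D$ be the product of the marginal distributions of $x$. Let Eve control a set containing $i$ and replace her symbols by fresh independent samples from their marginals. Then $y$ has distribution $\mathcal D$. She sees $(y_i,z_i)$, so this pair has the same distribution for both secrets.

Fix a value $a$ of $y_i$ with positive probability, and a value $\zeta$ with $\Pr[z_i=\zeta\mid y_i=a]\ge1/L$. For $s\in\{0,1\}$, and with $y_i=a$, define a function of the other $2t$ coordinates by
\[
\psi_s(y)=\frac{\Pr[z_i=\zeta\mid y,s]}{\Pr[z_i=\zeta\mid y_i=a]} .
\]
Under $\mathcal D$ it has mean $1$, and it takes values in $[0,L]$. So $\|\psi_s\|_2^2\le L$. Let $\psi_s=\sum_S\psi_s^S$ be its orthogonal decomposition~\cite[Section 8.3]{OD}. Here $\psi_s^S$ depends only on the coordinates in $S$, the components are pairwise orthogonal, and the conditional expectation of $\psi_s$ given the coordinates in $A$ is $\sum_{S\subseteq A}\psi_s^S$.

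Split the channels other than $i$ into sets $A,A'$ of size $t$, and put
\[
f=\sum_{S\subseteq A}\psi_0^S,\qquad f'=\sum_{S\subseteq A'}\psi_1^S .
\]
Let $x$ follow Bob's distribution conditioned on $x_i=a$. Any $t$ of its other coordinates are distributed as under $\mathcal D$. If $f(x)>0$, then some word that agrees with $x$ on $A\cup\{i\}$ can produce $z_i=\zeta$ with secret $0$. If $f'(x)>0$, the same holds for $A'\cup\{i\}$ and secret $1$. By Lemma~\ref{lem:glue}, we always have $f(x)f'(x)=0$.

Write $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ collects the terms with $|S|\le t/2$, and split $f'$ in the same way. A product of two low terms involves disjoint sets with at most $t$ coordinates in total, so $\Ex[f_{\rm lo}(x)f'_{\rm lo}(x)]=1$. By the Cauchy--Schwarz inequality,
\[
1=-\Ex[f_{\rm hi}(x)f'(x)]-\Ex[f_{\rm lo}(x)f'_{\rm hi}(x)]\le\sqrt L\,\bigl(\|f_{\rm hi}\|_2+\|f'_{\rm hi}\|_2\bigr).
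\]
The norms can be computed under $\mathcal D$, since each function depends on $t$ coordinates.

Now choose the partition at random. A fixed set $S$ lies in $A$ with probability at most $2^{-|S|}$. So the average of $\|f_{\rm hi}\|_2^2$ is at most $2^{-t/2}L$, and likewise for $f'_{\rm hi}$. Hence $1\le2L\cdot2^{-t/4}$.
\end{proof}

\subsection{The Optimal Transmission Rate}

\begin{thm}\label{thm:rate}
A two-round PSMT protocol for $\ell$-bit secrets with $n=2t+1\ge3$ sends at least $\ell$ bits on every channel in each round. Its transmission rate is therefore at least $2n$.
\end{thm}

\begin{proof}
Fix a channel $i$. For the second round, apply Lemma~\ref{lem:glue} with $y=y'=x$ and $H\cap H'=\{i\}$. It shows that, for fixed $x$, different secrets give different values of $z_i$.

For the first round, let Eve listen passively on a set $T$ that does not contain $i$, and fix a view of positive probability. By privacy, for every secret $s$ some execution $(x^s,z^s)$ produces this view. Suppose that $x^s_i=x^{s'}_i$, and choose $j\notin T\cup\{i\}$. Apply Lemma~\ref{lem:glue} with
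\[
x=y=x^s,\qquad y'=x^{s'},\qquad H=T\cup\{j\},\qquad H'=T\cup\{i\}.
\]
The replies $z^s$ and $z^{s'}$ agree on $H\cap H'=T$, so $s=s'$. Hence $x_i$ takes at least $2^\ell$ values.
\end{proof}

Resch and Yuan~\cite{RY} achieve rate $(2+o(1))n$ as the length of the secret grows. The optimal asymptotic rate in two rounds is thus exactly $2n$.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that two-round PSMT with $n=2t+1$ has communication complexity $O(n^{3/2}\log^5n)$, although quadratic cost is unavoidable when any $t+1$ first-round messages are independent. The cancellation of Section~\ref{sec:cancel} rests on exactly known forgery probabilities and on a domination bound such as Lemma~\ref{lem:dominate}. It may be useful in other settings where statistical security is much cheaper than perfect security.

Two questions remain open. We do not know whether the exponent $3/2$ is optimal, and we have no bound of the form $n^{1+\Omega(1)}$ for unrestricted protocols. We also do not know whether the cost of Theorem~\ref{thm:main} can be reached with polynomial-time players.

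\begin{thebibliography}{99}

\bibitem{ACH} S.~Agarwal, R.~Cramer and R.~de Haan. Asymptotically optimal two-round perfectly secure message transmission. In \emph{CRYPTO}, 2006.

\bibitem{AHIV} S.~Ames, C.~Hazay, Y.~Ishai and M.~Venkitasubramaniam. Ligero: lightweight sublinear arguments without a trusted setup. In \emph{ACM CCS}, 2017.

\bibitem{BPRW} A.~Bishop, V.~Pastro, R.~Rajaraman and D.~Wichs. Essentially optimal robust secret sharing with maximal corruptions. In \emph{EUROCRYPT}, 2016.

\bibitem{DDWY} D.~Dolev, C.~Dwork, O.~Waarts and M.~Yung. Perfectly secure message transmission. \emph{Journal of the ACM}, 40(1), 1993.

\bibitem{FY} M.~Franklin and M.~Yung. Communication complexity of secure computation. In \emph{STOC}, 1992.

\bibitem{HLV} E.~Haramaty, C.~H.~Lee and E.~Viola. Bounded independence plus noise fools products. \emph{SIAM Journal on Computing}, 47(2), 2018.

\bibitem{HO} B.~Hemenway and R.~Ostrovsky. Efficient robust secret sharing from expander graphs. \emph{Cryptography and Communications}, 10(1), 2018.

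\bibitem{KS} K.~Kurosawa and K.~Suzuki. Truly efficient 2-round perfectly secure message transmission scheme. In \emph{EUROCRYPT}, 2008.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{RB} T.~Rabin and M.~Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. In \emph{STOC}, 1989.

\bibitem{RY} N.~Resch and C.~Yuan. Two-round perfectly secure message transmission with optimal transmission rate. In \emph{ITC}, LIPIcs 267, 1:1--1:20, 2023.

\bibitem{RVW} G.~Rothblum, S.~Vadhan and A.~Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. In \emph{STOC}, 2013.

\bibitem{SA} H.~M.~Sayeed and H.~Abu-Amara. Efficient perfectly secure message transmission in synchronous networks. \emph{Information and Computation}, 126(1), 1996.

\bibitem{SZ} G.~Spini and G.~Z\'emor. Perfectly secure message transmission in two rounds. In \emph{TCC 2016-B}. Full version: arXiv:1608.01909.

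\bibitem{SNR} K.~Srinathan, A.~Narayanan and C.~Pandu Rangan. Optimal perfectly secure message transmission. In \emph{CRYPTO}, 2004.

\bibitem{TBG} K.~Temme, S.~Bravyi and J.~M.~Gambetta. Error mitigation for short-depth quantum circuits. \emph{Physical Review Letters}, 119, 180509, 2017.

\end{thebibliography}

\end{document}
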